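\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mU}{\underline{U}}

\title{An optimal test of the $D^{(d)}(u_n)$ condition\\ and its detection boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremes of a time series tend to arrive in clusters. The $D^{(d)}(u_n)$ condition states that $d-1$ consecutive non-exceedances end a cluster, and it underlies runs declustering and many estimators of the extremal index. We determine how small a violation of this condition can be detected. Without a restriction on the dependence that remains at finite thresholds, no valid test is consistent. When this dependence decays approximately as a power, with unknown exponent and scale, we construct a rank test with asymptotically exact level, and we prove that it attains the minimax detection rate. The rate has three regimes. In the critical regime, which contains independent, moving maxima and max-autoregressive sequences, it is $(n\log n)^{-1/2}$, although the margin is unknown and only extreme observations are used. There we also find the exact asymptotic maximin power, which our test approaches arbitrarily closely. The test is valid for the Gaussian autoregression and consistent against the ARCH model. For $d=1$, it is an optimal test of serial asymptotic independence.
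\end{abstract}

\section{Introduction}\label{sec:intro}

A heat wave pauses for two days and then resumes. Whether this is one event or two affects the estimated frequency and duration of heat waves, and the same question arises for floods and financial losses. For a stationary sequence, it is settled by the $D^{(d)}(u_n)$ condition of \cite{CHM}: an exceedance followed by $d-1$ non-exceedances is, in the limit, the last one of its cluster. Under this condition the extremal index $\theta$ equals $\Delta(d)$, the limiting probability that an exceedance is followed by $d-1$ non-exceedances, and it can be estimated by counting \cite{Hsing}. If the condition fails, this estimator is inconsistent. The aim of this paper is to find out how well the condition can be tested.

Earlier methods are of two kinds. The first kind consists of diagnostic plots \cite{Suveges,FF}, the information matrix test of \cite{SD} for the limit law of the inter-exceedance times, and the tests proposed and compared by simulation in \cite{HF}; see also the review in \cite[Section 5.7]{BD}. The second is the asymptotic procedure of Cai \cite{Cai}, which is our starting point. Cai expressed $\Delta(d)$ through the stable tail dependence function and proposed to accept the condition when the estimates of $\Delta(j)-\Delta(j+1)$, $j\geq d$, based on the $k$ largest observations, stay below $k^{-1/2}$. These estimates have a degenerate limit under the null hypothesis, so the rule has no significance level. In the simulations of \cite{Cai} with $k=100$, it rejects the true $D^{(1)}(u_n)$ condition for a Gaussian autoregression in $96.9\%$ of the samples. Its behaviour when no finite $d$ exists was left open.

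For $d=1$ the hypothesis is one of asymptotic independence. For independent pairs, \cite{HL} tests this hypothesis on the scale $k^{-1/2}$, and \cite{DDFH} tests the opposite hypothesis. Detection boundaries are known in mixture models whose null hypothesis is \emph{exact} independence; see \cite{AHV}. For time series, \cite{DDSW} points out that arbitrarily slow convergence stands in the way of a formal test. We know of no lower bound or optimal test for the $D^{(d)}(u_n)$ hypothesis, for any $d$.

In this paper, we provide both. Let $p(t)$ be the probability that a threshold with tail probability $t$ is exceeded at time one and is next exceeded at one of the lags $d,\ldots,s-1$. Write
\[
p(t)=\delta t+p_0(t),\qquad \delta=\Delta(d)-\Delta(s).
\]
The condition implies $\delta=0$. The false rejections just mentioned are caused by $p_0$. We assume that $p_0$ is close to a power with an unknown exponent $\kappa>1$. We fit this power at a moderate threshold, extrapolate it to higher ones, and pool the excess counts. The results are as follows.
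\begin{itemize}
\item The test has asymptotic level $\alpha$, whatever the margin, the exponent and the scale of $p_0$ (Theorem \ref{thm:level}). The number $s$ of lags may grow with $n$. The test is consistent whether or not a finite $d$ exists (Theorem \ref{thm:power}).
\item It attains an explicit detection boundary, below which no uniformly valid test has power (Theorems \ref{thm:power} and \ref{thm:lower}). If $p_0(t)=ct^\kappa(1+O(t^\rho))$, the boundary is
\[
n^{-\frac{\kappa-1+\rho}{\kappa+2\rho}}\quad(\kappa<2),\qquad
(n\log n)^{-1/2}\quad(\kappa=2),\qquad
n^{-\frac{\kappa-1}{\kappa}}\quad(\kappa>2).
\]
\item The case $\kappa=2$ arises when distinct clusters come close to each other only by chance. In this case we determine the maximin power, including the constant (Theorem \ref{thm:sharp}).
\end{itemize}

Several ingredients have a history. The power model for residual dependence is due to Ledford and Tawn \cite{LT96,LT03}. Linearity of a log-log plot is the basis of goodness-of-fit tests for Pareto tails, such as \cite{BWG}. A normalisation by $\sqrt{n\log n}$ was found by Tawn \cite{Tawn} for the score test of independence in the parametric logistic model; we show that this rate survives, and is optimal, in a nonparametric model with a composite null hypothesis. Our lower bound changes a distribution only far out in its tail, as in \cite{HW}.

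Section \ref{sec:main} presents the test and the theorems. Section \ref{sec:ex} treats examples and Section \ref{sec:concl} concludes. All proofs are in Appendices \ref{sec:proof} and \ref{sec:lem}.

\section{The test and its asymptotic properties}\label{sec:main}

\subsection{Preliminary results}

Let $\{X_i\}$ be strictly stationary with a continuous marginal distribution function $F$, and put $U_i=1-F(X_i)$. Write $M_{i,j}=\max(X_i,\ldots,X_j)$ and $\mU_{i,j}=\min(U_i,\ldots,U_j)$, with $M_{i,j}=-\infty$ and $\mU_{i,j}=1$ if $i>j$. Let $n(1-F(u_n))$ have a positive finite limit, and suppose that Leadbetter's condition $D(u_n)$ holds with coefficients $\alpha_{n,l}$.

\emph{Condition $D^{(d)}(u_n)$.} There are $r_n\to\infty$ and $l_n=o(r_n)$ such that $n\alpha_{n,l_n}/r_n\to0$ and
\[
n\P(X_1>u_n\geq M_{2,d},\ M_{d+1,r_n}>u_n)\to0 .
\]

Let $\ell_j=\lim_{t\downarrow0}t^{-1}\P(\mU_{1,j}<t)$ be the stable tail dependence function of $(X_1,\ldots,X_j)$ at $(1,\ldots,1)$, with $\ell_0=0$. Following \cite{Cai}, put $\Delta(j)=\ell_j-\ell_{j-1}$. For $s>d$, we say that a \emph{gap} starts at time $i$ and level $t$ if the event
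\[
G_i(t)=\{U_i<t\leq \mU_{i+1,i+d-1},\ \mU_{i+d,i+s-1}<t\}
\]
occurs. Its probability is
\begin{equation}\label{eq:p}
p(t)=\P(U_1<t\leq\mU_{2,d})-\P(U_1<t\leq \mU_{2,s}).
\end{equation}
Hence $p(t)/t\to\delta:=\Delta(d)-\Delta(s)$ as $t\downarrow0$. We call $\delta$ the \emph{violation}. The $D^{(d)}(u_n)$ condition implies that $\delta=0$ for every $s$. The converse holds under the usual anticlustering condition $\lim_{j}\limsup_n\P(M_{j,r_n}>u_n\mid X_1>u_n)=0$.

No mixing assumption makes the hypothesis testable by itself.

\begin{proposition}\label{prop:imp}
Consider the finitely dependent stationary sequences with uniform margins whose stable tail dependence functions exist. Suppose that tests $\phi_n=\phi_n(X_1,\ldots,X_n)$ satisfy $\limsup_n\E\phi_n\leq\alpha$ for each such sequence obeying $D^{(d)}(u_n)$. Then for every $\eta>0$ there is such a sequence which violates $D^{(d)}(u_n)$ and has $\limsup_n\E\phi_n\leq\alpha+\eta$.
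\end{proposition}

\subsection{Conditions}

To cover local alternatives, we let the law of the sequence depend on $n$ and speak of an \emph{array}. A limit that holds along all arrays from a class holds uniformly over that class. The integer $d$ is fixed, while $s$ may depend on $n$. Let $\beta(\cdot)$ be the absolute regularity coefficients of $\{X_i\}$. We use block lengths $r$ and $l$ and a sequence $K\to\infty$, all depending on $n$. The number $K$ counts gaps, rather than exceedances. Put
\[
V(t)=\sum_{i=1}^r\ind\{U_i<t\},\qquad Z(t)=\sum_{i=1}^r\ind_{G_i(t)} .
\]
The constants $1<\kappa_-\leq\kappa_+<\infty$, $\varepsilon\in(0,1]$ and $q$ below need not be known.

\begin{itemize}
\item[(B1)] $(l+s)/r\to0$, $rK/n\to0$ and $(n/r)\beta(l)\to0$. Moreover, $\E V^2(t)=O(rt)$ uniformly in $t\leq1/r$.
\item[(B2)] There are $\delta=\delta(n)\geq0$ and $b=b(n)$ such that, with $p_0(t)=p(t)-\delta t$,
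\[
np_0(b)=K,\qquad rb\to0,\qquad K^{1+\varepsilon}=O(nb).
\]
There are $\kappa(t)=\kappa_n(t)\in[\kappa_-,\kappa_+]$ such that, for every $C>0$, $p_0$ is eventually positive on $(0,Cb]$ and
\begin{equation}\label{eq:so}
\sup_{0<t\leq Cb}\ \sup_{1/4\leq x\leq1}\left|\log\frac{p_0(xt)}{p_0(t)}-\kappa(t)\log x\right|=o(K^{-1/2}).
\end{equation}
\item[(B3)] For some $q\geq4$ with $q>\kappa_-/(\kappa_--1)$ and every $C>0$, $\E Z^q(t)=O(rp(t))$ uniformly in $t\leq Cb$.
\end{itemize}

We call an array \emph{regular} if it satisfies (B1)--(B3), and we write $\kappa=\kappa(b)$. By Lemma \ref{lem:rv}, the number $\delta$ in (B2) equals $\lim_{t\downarrow0}p(t)/t$, so it is the violation. Relation \eqref{eq:so} is a second order condition of the kind used for the Hill estimator. It allows slowly varying factors. If $p_0(t)=ct^\kappa(1+O(t^\rho))$, it holds for $K=o(n^{2\rho/(\kappa+2\rho)})$. Condition (B3) allows the gaps themselves to cluster. Only for the exact constant in Section \ref{sec:crit} do we exclude this:
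\begin{itemize}
\item[(B4)] For every $C>0$, $\E[Z(t)(Z(t)-1)]=o(rp(t))$ uniformly in $t\leq Cb$.
\end{itemize}

\subsection{A test with a significance level}

Fix $\lambda\in(1,2]$ and choose $L\to\infty$, arbitrarily slowly, with $\log L=o(\log K)$. Cut the sample into $m_*=\lfloor n/(r+s+l)\rfloor$ stretches of length $r+s+l$. The first $r+s$ observations of a stretch form a block. Let $V_j(t)$ and $Z_j(t)$ be the versions of $V(t)$ and $Z(t)$ for block $j$. Groups I and II contain $m_0=\lfloor m_*/\log K\rfloor$ blocks each. Group III contains the other $m$ blocks.

\emph{Group I supplies the thresholds.} Pool the first $r$ observations of its blocks, and let $\hat u(t)$ be the $\lceil m_0rt\rceil$-th largest of them. Put $\tau(t)=1-F(\hat u(t))$. Then $Z_j(\tau(t))$ is the number of gaps at the threshold $\hat u(t)$, which can be read from the ranks.

\emph{Group II selects their range.} Let $\tilde N(t)=\frac{n}{m_0r}\sum_{j\in \mathrm{II}}Z_j(\tau(t))$. Let $\hat b$ be the smallest point $t\le 1$ of the grid $\{\lambda^iK/n:i=0,1,\ldots\}$ with $\tilde N(t)\geq K$, and put
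\[
\tilde\gamma=\max\left\{\lambda,\frac{\tilde N(\hat b)}{\tilde N(\hat b/\lambda)}\right\},\qquad
H=\left\lfloor\frac{\log(K/L)}{\log\tilde\gamma}\right\rfloor .
\]

\emph{Group III gives the statistic.} For $0\leq i\leq H$, let $Z_{j,i}=Z_j(\tau(\hat b\lambda^{-i}))$ and $N_i=\sum_{j\in\mathrm{III}}Z_{j,i}$. Up to normalisation, the $N_i$ are the estimates of $\Delta(d)-\Delta(s)$ from \cite{Cai} at a ladder of thresholds. When $\delta=0$ they decay almost geometrically. We measure the excess over geometric decay by
\[
S=\sum_{i=2}^H\lambda^{-i}\left(\hat\gamma^iN_i-N_0\right),\qquad \hat\gamma=N_0/N_1 .
\]
With $\hat\Gamma=\sum_{i=2}^Hi(\hat\gamma/\lambda)^iN_i$, the derivatives $\hat c_i=\partial S/\partial N_i$ are
\[
\hat c_0=\frac{\hat\Gamma}{N_0}-\sum_{i=2}^H\lambda^{-i},\qquad
\hat c_1=-\frac{\hat\Gamma}{N_1},\qquad
\hat c_i=(\hat\gamma/\lambda)^i\quad(i\geq2).
\]
Put $\hat\psi_j=\sum_{i=0}^H\hat c_iZ_{j,i}$ and $T=S/(\sum_{j\in\mathrm{III}}\hat\psi_j^2)^{1/2}$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We reject the $D^{(d)}(u_n)$ condition if
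\begin{equation}\label{eq:test}
T>z_\alpha,\qquad\text{or}\qquad \hat\gamma\leq\lambda+\frac1{\log K},\qquad\text{or}\qquad n\hat b\leq K\log K .
\end{equation}
An inequality involving an undefined quantity counts as false. The last two inequalities catch gross violations, for which $p(t)$ is again close to a power, now with exponent one.

\begin{theorem}\label{thm:level}
For every regular array with $\delta=0$, we have $T\overset{d}{\to}N(0,1)$, and the rejection probability of the test \eqref{eq:test} tends to $\alpha$.
\end{theorem}

Groups I and II are a vanishing fraction of the sample. Because of the split, we need no continuity of the gap counts in the threshold, and ties are allowed.

\subsection{The detection boundary}

Define
\begin{equation}\label{eq:bound}
\delta_n^*=\frac{\kappa\sqrt K}{nb\sqrt{I(K)}},\qquad I(y)=\int_1^yx^{-2/\kappa}\,dx .
\end{equation}
To interpret this, note that at level $t$ a violation adds $n\delta t$ gaps to a count whose standard deviation is of order $\sqrt{np_0(t)}$. The ratio is proportional to $t^{1-\kappa/2}$. The information therefore lies at the lowest admissible thresholds if $\kappa<2$, and at the highest ones if $\kappa>2$. If $\kappa=2$, all thresholds contribute equally.

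\begin{theorem}\label{thm:power}
The rejection probability of the test \eqref{eq:test} tends to one in each of the following cases.
\begin{itemize}
\item[(i)] The array is regular and $L^{-(1/2-1/\kappa)_+}\,\delta/\delta_n^*\to\infty$.
\item[(ii)] Condition (B1) holds, and there are constants $\delta_0,t_0>0$ such that $p(t)\geq\delta_0t$ for $t\leq t_0$ and all large $n$.
\end{itemize}
\end{theorem}

For $\kappa\leq2$, the requirement in (i) is simply $\delta/\delta_n^*\to\infty$. For $\kappa>2$, this suffices when $L$ grows slowly enough.

\begin{remark}
For a fixed sequence, $p(t)$ is non-decreasing in $s$. If $s\to\infty$, part (ii) thus applies whenever (B1) holds and $\Delta(d)>\lim_j\Delta(j)$. Under anticlustering, this covers every violation of $D^{(d)}(u_n)$, including those for which no finite order exists. If a smallest order $d^*<s$ does exist and the sequence is regular for $d=d^*$, then the first $d$ that is not rejected equals $d^*$ with probability tending to $1-\alpha$. It is smaller than $d^*$ with probability tending to zero.
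\end{remark}

The lower bound holds under the same conditions, and for every choice of their parameters. Call sequences $(s,l,r,K,b,\kappa)$ \emph{admissible} if $K\to\infty$, $3s\leq l=o(r)$, $rb\to0$, $K^{1+\varepsilon}=O(nb)$ and $\kappa\in[\kappa_-,\kappa_+]$.

\begin{theorem}\label{thm:lower}
Let the parameters be admissible, let $\delta>0$, and let $\delta/\delta_n^*\to0$. There are two regular arrays with these parameters, both satisfying (B4), such that the first obeys $D^{(d)}(u_n)$, the second has violation $\delta$, and the total variation distance between the two laws of $(X_1,\ldots,X_n)$ tends to zero.
\end{theorem}

We spell out the consequence for a fixed class. Fix $s$, $\kappa>1$, $\rho>0$ and $q$ as in (B3) with $\kappa_-=\kappa$. Fix also a sufficiently large $C$ and a sufficiently small $t_*>0$. Let $\mathcal P(\delta)$ consist of the sequences such that $\beta(j)\leq Ce^{-j/C}$ for all $j$,
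\[
\E V^2(t)\leq Crt,\qquad \E Z^q(t)\leq Crp(t)\qquad\text{for all $r$ and } t\leq\min(t_*,1/r),
\]
and $|p(t)-\delta t-ct^\kappa|\leq Ct^{\kappa+\rho}$ on $(0,t_*]$ for some $c\in[1/C,C]$.

\begin{corollary}\label{cor:rate}
Let
\[
\bar\delta_n=\begin{cases}
n^{-(\kappa-1+\rho)/(\kappa+2\rho)},&1<\kappa<2,\\
(n\log n)^{-1/2},&\kappa=2,\\
n^{-(\kappa-1)/\kappa},&\kappa>2.
\end{cases}
\]
In testing $\mathcal P(0)$ against $\bigcup_{\delta'\geq\delta}\mathcal P(\delta')$, the infimum over all tests of the sum of the two maximal error probabilities tends to zero if $\delta/\bar\delta_n\to\infty$, and to one if $\delta/\bar\delta_n\to0$.
\end{corollary}

\subsection{Exact power in the critical case}\label{sec:crit}

For $\kappa=2$ we have $I(K)=\log K$. If $p_0(t)\sim ct^2$, then \eqref{eq:bound} becomes
\[
\delta_n^*\sim2\sqrt{\frac{c}{n\log K}} .
\]

\begin{theorem}\label{thm:sharp}
Let $\kappa=2$ and $\delta/\delta_n^*\to h\in(0,\infty)$.
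\begin{itemize}
\item[(i)] For every regular array satisfying (B4), the lower limit of the power of the test \eqref{eq:test} is at least
\[
\Phi\left(h\sqrt{e(\lambda)}-z_\alpha\right),\qquad\text{where }\ e(\lambda)=\frac{2(\lambda-1)}{(\lambda+1)\log\lambda}.
\]
\item[(ii)] For all admissible parameters there are two regular arrays satisfying (B4), the first obeying $D^{(d)}(u_n)$ and the second having violation $\delta$, with the following property. Every test of asymptotic level at most $\alpha$ under the first has asymptotic power at most $\Phi(h-z_\alpha)$ under the second.
\end{itemize}
\end{theorem}

Since $e(\lambda)\to1$ as $\lambda\downarrow1$, the asymptotic maximin power is exactly $\Phi(h-z_\alpha)$. Already $e(2)>0.96$. Part (ii) applies even to tests that know the two arrays. In the maximin sense, nothing is lost by not knowing $F$, $c$ and $\kappa$.

\begin{remark}
Suppose that $p_0(t)=ct^2(1+O(t^\rho))$. Any sufficiently small power of $n$ is a rate-optimal choice of $K$. The choice $K=\log n$ is valid for every $\rho$ and still gives $\delta_n^*=o(n^{-1/2})$. Hence the test detects every violation at lags below $s$ that is large enough to bias a $\sqrt k$-consistent estimator of $\theta$. In comparison, for independent data the differences used in \cite{Cai} are of order $k/n$. That rule therefore needs $k=O(n^{2/3})$, so its cut-off $k^{-1/2}$ is at least of order $n^{-1/3}$.
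\end{remark}

\section{Examples}\label{sec:ex}

We consider the following models. All but the last are taken from \cite{Cai}.
\begin{itemize}
\item \textbf{IID}, with $\theta=1$.
\item \textbf{Moving maxima.} $X_i=\max(\epsilon_i,\ldots,\epsilon_{i-w+1})$ with i.i.d.\ Fr\'echet(1) innovations, so that $\theta=1/w$.
\item \textbf{Max-AR.} $X_i=\max(zX_{i-1},\epsilon_i)$ with the same innovations and $0<z<1$, so that $\theta=1-z$.
\item \textbf{Gaussian AR.} $X_i=zX_{i-1}+\epsilon_i$ with i.i.d.\ normal innovations and $0<z<1$.
\item \textbf{ARCH.} $X_i=(2\times10^{-5}+0.7X_{i-1}^2)^{1/2}\epsilon_i$ with i.i.d.\ standard normal innovations.
\item \textbf{Weak echo.} $X_i=\max\{(1-\delta)\epsilon_i,\delta\epsilon_{i-d}\}$ with i.i.d.\ Fr\'echet(1) innovations and $\delta=\delta(n)\to0$.
\end{itemize}

\begin{proposition}\label{prop:ex}
Let $d<s\leq l=\lceil\log^2n\rceil$, $r=\lceil\log^3n\rceil$, $K\to\infty$ and $K^2s=o(n)$.
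\begin{itemize}
\item[(a)] The IID model with $d\geq1$, and the moving maxima and max-AR models with $d\geq2$, satisfy (B1)--(B4) with $\delta=0$, $\kappa=2$ and
\[
\delta_n^*\sim2\theta\sqrt{\frac{s-d}{n\log K}} .
\]
\item[(b)] For fixed $s$, the weak echo satisfies (B1)--(B4) with violation $\delta$, with $\kappa=2$, and with $\delta_n^*$ as in (a) for $\theta=1$.
\item[(c)] If $K=o(\log^2n)$, the Gaussian AR model satisfies (B1)--(B4) for every $d\geq1$, with $\delta=0$, $\kappa=2/(1+z^d)$ and $\delta_n^*=n^{-(1-z^d)/2+o(1)}$.
\item[(d)] The ARCH model satisfies the assumptions of Theorem \ref{thm:power}(ii) for every $d\geq1$.
\end{itemize}
\end{proposition}

Thus a single tuning, for example $K=\log n$, gives asymptotic level $\alpha$ in all four null models and rejects every order $d$ for the ARCH model.

\section{Conclusion}\label{sec:concl}

The $D^{(d)}(u_n)$ condition cannot be tested consistently without a model for the dependence that remains at finite thresholds. An approximate power law with unknown parameters is enough. It yields a test with a significance level, and \eqref{eq:bound} is the order of the smallest detectable violation. In the critical case this boundary lies below $n^{-1/2}$, because information accumulates over many thresholds.

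Our results are asymptotic, and we have not studied finite samples. The split proportions and the last two cut-offs in \eqref{eq:test} were chosen for the proofs and would need calibration in practice. For $\kappa\neq2$ we have found the optimal rate but not the optimal constant. A data-driven choice of $K$ also remains open.

\appendix

\section{Proofs}\label{sec:proof}

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $x\asymp y$ means $cy\leq x\leq Cy$. By Lemma 2 of \cite{Eb}, the joint law of the blocks is within total variation distance $O(m_*\beta(l))=o(1)$ of the product of their laws. In the analysis of the test we therefore take the blocks to be i.i.d. Note that $m_0r\sim n/\log K$, $mr\sim n$ and $\lambda^H\leq K$.

We begin with two propositions. For a regular array, define
\[
R=\frac{\delta\hat b}{p_0(\hat b)},\quad \gamma=\lambda^{\kappa(\hat b)},\quad \mu=mr\,p_0(\hat b),\quad
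\nu_i=\mu(\gamma^{-i}+R\lambda^{-i}),\quad \bar\gamma=\frac{\nu_0}{\nu_1}\in[\lambda,\gamma].
\]
The conditional mean of $N_i$ given groups I and II is $\mu_i=mr\,p(\tau(\hat b\lambda^{-i}))$. Define $e_i$ by $\mu_i=\nu_i(1+e_i)$.

\begin{proposition}\label{prop:pilot}
For a regular array there are events $\Omega_n$, determined by groups I and II, such that $\P(\Omega_n)\to1$ and the following hold uniformly on $\Omega_n$.
\begin{itemize}
\item[(i)] $\hat b\leq16b$, $np(\hat b)\asymp\nu_0\asymp K$, $\bar\gamma^H\asymp K/L$, and $e_0,e_1=O(K^{-1/3})$.
\item[(ii)] If $R\leq\log^2K$, then $\max_{i\leq H}|e_i|=O(K^{-\varepsilon/3})$ and $\max_{i\leq H}\lambda^{-i/2}|e_i|=o(K^{-1/2})$.
\item[(iii)] $\tau(\hat b\lambda^{-i})\leq24b$ for $i=0,1$, and for all $i\leq H$ if $R\leq\log^2K$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $p$ is continuous, $p(t)\leq t$ and $np(b)\geq K$. So there is $b^\circ\in[K/n,b]$ with $np(b^\circ)=K$. By Lemma \ref{lem:tau} and a geometric sum, outside an event of probability $O(K^{-1}\log K)$,
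\[
t/2\leq\tau(t)\leq3t/2\quad\text{for all grid points } t\leq16b^\circ .
\]
Given group I, $\tilde N(t)$ then has mean $np(\tau(t))$ and, by (B3), variance at most $Cnp(\tau(t))\log K$. For $t\leq b^\circ/8$, Lemma \ref{lem:rv}(ii) bounds the mean by $3Kt/b^\circ\leq K/2$. By Chebyshev's inequality and another geometric sum, the probability that $\tilde N(t)\geq K$ at some such grid point is $O(K^{-1}\log K)$. The interval $[8b^\circ,16b^\circ]$ contains a grid point, and the mean there is at least $2K$. Hence $b^\circ/8\leq\hat b\leq16b^\circ$ with probability tending to one. This gives $\hat b\leq16b$ and $\nu_0=mr\,p(\hat b)\asymp K$.

All the levels $\hat b\lambda^{-i}$, $i\leq H$, now lie in the deterministic set
\[
\mathcal T=\{\lambda^jK/n:j\in\mathbb Z\}\cap[b^\circ/(8K),16b^\circ],
\]
which has $O(\log K)$ points. Put $\eta(t)=(nt)^{-1/2}\log^2K$. By Lemma \ref{lem:tau}, outside an event of probability $O(\log^{-2}K)$,
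\[
|\tau(t)/t-1|\leq\eta(t)\quad\text{for all } t\in\mathcal T\text{ with }\eta(t)\leq1/2 .
\]
There are boundedly many $t\in\mathcal T$ with $t\geq\max\{b^\circ/16,K/(2n)\}$, and they include $\hat b$ and $\hat b/\lambda$. At these points $\eta(t)=O(K^{-1/3})$, and Chebyshev's inequality gives $|\tilde N(t)/\{np(\tau(t))\}-1|\leq K^{-1/3}$ with probability tending to one. Let $\Omega_n$ be the intersection of all these events.

By Lemma \ref{lem:rv}(i) and (iii), whenever $\eta(\hat b\lambda^{-i})\leq1/2$,
\begin{equation}\label{eq:ei}
|e_i|\leq C\eta(\hat b\lambda^{-i})+o(K^{-1/2})(1+i^2).
\end{equation}
Thus $e_0,e_1=O(K^{-1/3})$ and $\tilde\gamma=\bar\gamma(1+O(K^{-1/3}))$. As $H=O(\log K)$, we get $\bar\gamma^H\sim\tilde\gamma^H\asymp K/L$. If $R\leq\log^2K$, then Lemma \ref{lem:rv}(ii) and (B2) give
\[
\frac{n\hat b}{K}\asymp\frac{\hat b}{(1+R)p_0(\hat b)}\geq\frac{c\,b}{p_0(b)\log^2K}\geq\frac{cK^\varepsilon}{\log^2K}.
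\]
Hence $\eta(\hat b\lambda^{-i})\leq CK^{-1/2-\varepsilon/3}\lambda^{i/2}\leq CK^{-\varepsilon/3}$ for $i\leq H$, and (ii) follows from \eqref{eq:ei}. Part (iii) follows from $\tau(t)\leq3t/2$ at the levels concerned.
\end{proof}

From here on, we condition on groups I and II and take an arbitrary sequence of outcomes in $\Omega_n$. A limit, or a bound on the lower limit, that holds for the conditional rejection probability along all such sequences also holds unconditionally. The quantities $R,\gamma,\mu,H$ are now deterministic, and $H\to\infty$. Write $Z_i$ for a generic $Z_{j,i}$, and $\|\cdot\|$ for the Euclidean norm over the blocks of group III. As $Z_i$ is integer valued, (B3) gives, for the indices in Proposition \ref{prop:pilot}(iii),
\begin{equation}\label{eq:mom}
m\E Z_i^g\leq C\mu_i,\qquad 1\leq g\leq q .
\end{equation}

Put $\omega=\gamma/\lambda$, which is bounded and bounded away from one. Put $a_0=\sum_{i=2}^H\lambda^{-i}$ and $a_1=\sum_{i=2}^Hi\lambda^{-i}$, and define
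\[
c_0=a_1-a_0,\quad c_1=-\gamma a_1,\quad c_i=\omega^i\ \ (i\geq2),\qquad
\psi=\sum_{i=0}^Hc_iZ_i,\qquad\sigma^2=m\E\psi^2 .
\]
Finally, let
\[
J=\sum_{i=0}^H(\omega/\lambda)^i,\quad
J'=\sum_{i=2}^H\lambda^{-i}\{\omega^i-1-i(\omega-1)\},\quad
v=\sqrt{KJ},\quad y=Rv .
\]
Since $J'=J+O(1)$ and $J'\geq\lambda^{-2}(\omega-1)^2$, we have $J'\asymp J$.

\begin{proposition}\label{prop:local}
Suppose that $R\leq\log^{-2}K$. If $y=O(1)$, then $\sigma\asymp v$ and $T-\mu RJ'/\sigma\overset{d}{\to}N(0,1)$. If $y\to\infty$, then $T\overset{p}{\to}\infty$.
\end{proposition}

\begin{proof}
Here $\mu\asymp K$. Also $\gamma^H\asymp K/L$, because $\bar\gamma=\gamma(1+O(R))$ and $RH\to0$. Put $w=v(1+y)$, and note that $KRJ=yv$.

\emph{Step 1: the mean.} Direct calculation gives $\sum_ic_i\gamma^{-i}=0$ and $\sum_ic_i\lambda^{-i}=J'$. Since $|c_i|\leq C\omega^i$, Proposition \ref{prop:pilot}(ii) yields
\begin{equation}\label{eq:mean}
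m\E\psi=\mu RJ'+O\Big(K\sum_i\lambda^{-i}|e_i|\Big)+O\big(KRJ\max_i|e_i|\big)=\mu RJ'+o(w).
\end{equation}

\emph{Step 2: upper bounds on moments.} Let $Y=\sum_{i=0}^H\omega^iZ_i$, so that $|\psi|\leq CY$. The choice of $q$ gives $\gamma^{1/q}/\omega\leq\varrho$ for a constant $\varrho<1$. For $i'\leq i$ we have $\mu_{i'}\leq C\gamma^{i-i'}\mu_i$. Let $g\in\{2,4\}$ and $i_2,\ldots,i_g\leq i$. Apply H\"older's inequality with exponent $q$ for $Z_{i_2},\ldots,Z_{i_g}$ and exponent $q/(q-g+1)\leq q$ for $Z_i$. By \eqref{eq:mom},
\begin{equation}\label{eq:holder}
\omega^{i+i_2+\cdots+i_g}\,m\E[Z_iZ_{i_2}\cdots Z_{i_g}]\leq C\omega^{gi}\mu_i\,\varrho^{(i-i_2)+\cdots+(i-i_g)} .
\end{equation}
Hence $m\E Y^g\leq C\sum_i\omega^{gi}\mu_i$. As $\omega^2/\gamma=\omega/\lambda$, we have $\sum_i\omega^{2i}\mu_i\leq Cv^2(1+R\omega^H)$ and
\begin{equation}\label{eq:top}
\omega^{2H}\leq J\gamma^H\leq Cv^2/L,\qquad R\omega^H\leq Cy/\sqrt L .
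\end{equation}
Consequently,
\begin{equation}\label{eq:Y}
m\E Y^2\leq Cv^2(1+y),\qquad m\E Y^4\leq Cv^4(1+y)/L .
\end{equation}

\emph{Step 3: the variance does not degenerate.} The only negative coefficient in $\psi$ is $c_1$. For $i\geq2$, we therefore have $\psi\geq\omega^i/2$ on the event $E_i=\{Z_i\geq1,\ |c_1|Z_1\leq\omega^i/2\}$. By \eqref{eq:mom} and the Cauchy--Schwarz and Markov inequalities,
\[
m\P(E_i)\geq\frac{\mu_i^2}{m\E Z_i^2}-CK\omega^{-qi}\geq K\gamma^{-i}(c-C\varrho^{qi}).
\]
This is at least $cK\gamma^{-i}/2$ for $i\geq i_0$, where $i_0$ is a constant. The weights $\omega^{2i}$ grow geometrically, so $\psi^2\geq\frac14\max_{i\geq2}\omega^{2i}\ind_{E_i}\geq c\sum_{i\geq2}\omega^{2i}\ind_{E_i}$. As $H\to\infty$,
\begin{equation}\label{eq:low}
\sigma^2\geq cK\sum_{i=i_0}^H(\omega/\lambda)^i\geq cv^2 .
\end{equation}

\emph{Step 4: linearisation.} Put $\zeta=\hat\gamma/\gamma-1=(N_0-\gamma N_1)/(\gamma N_1)$. The numerator has mean $O(KR)+o(\sqrt K)$ and variance $O(K)$. Both $N_0$ and $\gamma N_1$ equal $\mu+o_p(K)$. Thus $\zeta=O_p(K^{-1/2}+R)$, which gives
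\[
H\zeta=o_p(1),\qquad K\zeta=O_p(w).
\]
The sum $\Gamma=\sum_{i=2}^Hi\omega^iN_i$ has mean $\mu a_1+o(K)+O(Hyv)$ and variance at most $H^2m\E Y^2$. So
\begin{equation}\label{eq:Gamma}
\Gamma=\mu a_1+o(K)+O_p(Hw).
\end{equation}
Uniformly in $i\leq H$, $(1+\zeta)^i-1=i\zeta(1+o_p(1))$. Hence
\begin{align*}
S-\sum_j\psi_j&=\sum_{i=2}^H\omega^i\{(1+\zeta)^i-1\}N_i-a_1\gamma N_1\zeta\\
&=\zeta\{\Gamma(1+o_p(1))-a_1\gamma N_1\}=\zeta\{o_p(K)+O_p(Hw)\}=o_p(w).
\end{align*}
Likewise, $\hat c_i=c_i(1+o_p(1))$ uniformly in $i\geq2$, and $\hat\Gamma=\Gamma(1+o_p(1))$. By \eqref{eq:Gamma}, $\hat c_i-c_i=o_p(1)+O_p(Hw/K)$ for $i=0,1$. Since $\|Y\|=O_p(w)$ and $\|Z_0+Z_1\|=O_p(\sqrt K)$,
\[
\|\hat\psi-\psi\|\leq o_p(1)\|Y\|+O_p(Hw/K)\|Z_0+Z_1\|=o_p(w).
\]

\emph{Step 5: conclusion.} Let $y=O(1)$. By \eqref{eq:Y} and \eqref{eq:low}, $\sigma\asymp v\asymp w$ and $m\E\psi^4=O(\sigma^4/L)$. Thus $\|\psi\|/\sigma\overset{p}{\to}1$. By \eqref{eq:mean}, $m\E\psi=O(\sigma)$, so the variance of $\sum_j\psi_j$ is $\sigma^2(1+O(1/m))$. Lyapunov's theorem, \eqref{eq:mean} and Step 4 prove the first claim.

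If $y\to\infty$, then \eqref{eq:mean}, \eqref{eq:Y} and Step 4 give $S=\mu RJ'+o_p(yv)$ and $\|\hat\psi\|=o_p(yv)$. Since $\mu RJ'\asymp yv$, the second claim follows. Here $T$ is well defined whenever $S\neq0$, because $S=\sum_j\hat\psi_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
We have $R=y=0$, so $T\overset{d}{\to}N(0,1)$ by Proposition \ref{prop:local}. Next, $\hat\gamma=\gamma+o_p(1)$ with $\gamma\geq\lambda^{\kappa_-}>\lambda$. Finally, $np_0(\hat b)\asymp K$ implies $\hat b\asymp b$ by Lemma \ref{lem:rv}(ii), so $n\hat b\geq cK^{1+\varepsilon}$. The last two inequalities in \eqref{eq:test} therefore hold with probability tending to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
(i) By passing to subsequences, it suffices to consider three cases.

\emph{Case 1: $R\leq\log^{-2}K$.} Again $\hat b\asymp b$. Hence $R\asymp\delta nb/K$ and, by Lemma \ref{lem:rv}(iv), $\kappa(\hat b)=\kappa+o(K^{-1/2})$. The $i$-th term of $J$ is thus comparable to the integral of $x^{-2/\kappa}$ over $[\gamma^i,\gamma^{i+1}]$, so $J\asymp I(K/L)$. Since $L^2\leq K$ eventually,
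\[
I(K)=I(K/L)+L^{1-2/\kappa}\int_{K/L^2}^{K/L}x^{-2/\kappa}dx\leq(1+L^{1-2/\kappa})I(K/L).
\]
Therefore $y\geq cL^{-(1/2-1/\kappa)_+}\delta/\delta_n^*\to\infty$, and Proposition \ref{prop:local} applies.

\emph{Case 2: $\log^{-2}K\leq R\leq\log^2K$.} Put $\bar\omega=\bar\gamma/\lambda\geq1$ and
\[
W=\sum_{i=0}^H\bar\omega^i\nu_i,\qquad \bar S=\sum_{i=0}^H\lambda^{-i}(\bar\gamma^i\nu_i-\nu_0).
\]
The sequence $(\nu_i)$ is log-convex. So all terms of $\bar S$ are non-negative, and the first two vanish. As $\nu_0\nu_2-\nu_1^2=\mu^2R(\lambda^{-1}-\gamma^{-1})^2$, the term $i=2$ is at least $cKR/(1+R)^2\geq cK/\log^2K$. Since $cK\leq W\leq\bar S+CK$, we obtain
\begin{equation}\label{eq:Sbar}
\bar S\geq cW/\log^2K .
\end{equation}
Fix $0<\eta<\min\{\varepsilon/3,1/(2\kappa_+)\}$. From $\bar\gamma\leq\lambda^{\kappa_+}$ and $\bar\gamma^H\leq CK$ we get $\bar\omega^H\leq CK^{1-1/\kappa_+}\leq CWK^{-1/\kappa_+}$. Hence
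\begin{equation}\label{eq:noise}
\sum_{i=0}^H\bar\omega^i\sqrt{\nu_i}\leq(H+1)\sqrt{\bar\omega^HW}=O(WK^{-\eta}).
\end{equation}
By \eqref{eq:mom}, \eqref{eq:noise} and Proposition \ref{prop:pilot}(ii), $\sum_i\bar\omega^i|N_i-\nu_i|=O_p(WK^{-\eta})$. Also $(\hat\gamma/\bar\gamma)^i=1+O_p(HK^{-1/3})$ uniformly in $i\leq H$. It follows that $S=\bar S+O_p(WK^{-\eta})$ and $\hat c_0,\hat c_1=O_p(HW/K)$. Since $\E\|Z_i\|\leq C\sqrt{\nu_i}$, \eqref{eq:noise} also gives
\[
\|\hat\psi\|\leq\sum_i|\hat c_i|\,\|Z_i\|=O_p(WK^{-\eta}).
\]
By \eqref{eq:Sbar}, $T\overset{p}{\to}\infty$.

\emph{Case 3: $R\geq\log^2K$.} Now $\bar\gamma\leq\lambda(1+1/R)$ and $\hat\gamma=\bar\gamma+O_p(K^{-1/3})$. So the second inequality in \eqref{eq:test} holds with probability tending to one.

(ii) We argue unconditionally. Take a grid point $t\in[4K/(n\delta_0),8K/(n\delta_0)]$. By Lemma \ref{lem:tau}, $t/2\leq\tau(t)\leq3t/2$ with probability tending to one. Given group I, $\tilde N(t)$ then has mean at least $2K$. Its variance is $O(K\log K)$, by (B1) and $Z\leq V$. Hence $n\hat b\leq8K/\delta_0$ with probability tending to one, and the third inequality in \eqref{eq:test} holds.
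\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
We have $\delta b/p_0(b)=O((K\log K)^{-1/2})$. So $np(b)\sim K\asymp np(\hat b)$, which gives $\hat b\asymp b$ and $R=O((K\log K)^{-1/2})$. By Lemma \ref{lem:rv}(iv), $\omega^i\sim\lambda^i$ uniformly in $i\leq H$. Hence
\[
J\sim J'\sim H\sim\frac{\log K}{2\log\lambda},\qquad y=O(1).
\]
By \eqref{eq:top}, $\omega^{2i}\mu_i\sim\mu$ uniformly in $i\leq H$. For $i'\leq i$ with $i-i'$ bounded, (B4) and \eqref{eq:mom} give, uniformly,
\[
m\E[Z_iZ_{i'}]\leq\mu_i+\{m\E Z_i^2\}^{1/2}\{m\E(Z_{i'}-1)_+^2\}^{1/2}=\mu_i(1+o(1)).
\]
By \eqref{eq:holder}, the pairs with $|i-i'|>j_0$ contribute $O(\mu H\varrho^{j_0})$ to $m\E Y^2$. Moreover, $m\E(\psi-Y)^2=O(K)=o(\mu H)$. Letting $n\to\infty$ and then $j_0\to\infty$, we find
\[
\limsup_n\frac{\sigma^2}{\mu H}\leq1+2\sum_{j\geq1}\lambda^{-j}=\frac{\lambda+1}{\lambda-1}.
\]
Finally, Lemma \ref{lem:rv}(i) and (iv) give $\mu R^2\sim n\delta^2b^2/p_0(b)\sim4h^2/\log K$. Thus the lower limit of $(\mu RJ'/\sigma)^2$ is at least $h^2e(\lambda)$, and Proposition \ref{prop:local} completes the proof.
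\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:lower} and \ref{thm:sharp}(ii)]
Put $h_n=\delta/\delta_n^*$. In both theorems $h_n$ is bounded, $h_n/\sqrt{I(K)}\to0$ and $\delta\to0$. We use the sequences $P_f$ of Lemma \ref{lem:model} and the notation introduced there. Let
\[
p_0(t)=\frac Kn\Big(\frac tb\Big)^\kappa,\qquad f_x(t)=p_0'(t)+\delta\ind\{t>x\},
\]
and let $t_*$ be the largest $t\leq\pi/2$ with $p_0'(t)\leq1/8$. Then $f_x\leq1/4$ on $(0,t_*)$ for large $n$. Also $t_*/b\to\infty$, because $sb\to0$ and $p_0'(b)=\kappa K/(nb)\to0$.

The alternative is $P_{f_0}$. It has $p(t)=\delta t+p_0(t)$, so it satisfies (B2) with violation $\delta$. The null array is $P_{f_b}$. It obeys $D^{(d)}(u_n)$ and has $p(t)=p_0(t)+\delta(t-b)_+$. Since
\[
0\leq\frac{\delta(t-b)_+}{p_0(t)}\leq\frac{\delta nb}{K}=\frac{\kappa h_n}{\sqrt{KI(K)}}=o(K^{-1/2}),
\]
it satisfies (B2) with violation zero and the same $b$ and $\kappa$. Both arrays satisfy (B1), (B3) and (B4) by Lemma \ref{lem:model}.

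Let $a=bK^{-1/\kappa}$, so that $np_0(a)=1$. A change of variables gives
\begin{equation}\label{eq:fisher}
n\delta^2\int_a^b\frac{dt}{p_0'(t)}=h_n^2,\qquad n\delta a=\frac{\kappa h_nK^{1/2-1/\kappa}}{\sqrt{I(K)}} .
\end{equation}
As $I(K)\geq\frac12K^{1-2/\kappa}$, the last quantity is $O(h_n)$. For $\kappa=2$ it equals $2h_n/\sqrt{\log K}$. So $n\delta a\to0$ in both theorems. By Lemma \ref{lem:model}(iv), the sample laws under $P_{f_0}$ and $P_{f_a}$ merge in total variation. It remains to compare $P_{f_a}$ with $P_{f_b}$.

Let $n_A$ be the number of anchors in $[1-d,n]$. It is at most $C\pi n$. Its mean is $\pi(n+d)\to\infty$ and its variance is $O(\pi n)$, so $n_A/(\pi n)\overset{p}{\to}1$. The sample is a function of the $n_A$ marks and of variables whose law does not depend on $f$. It is therefore enough to bound tests that observe all of these. Write the likelihood ratio of one mark, under $f_a$ relative to $f_b$, as $1+\xi$. Then:
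\begin{itemize}
\item $\xi=\delta/p_0'(t)$ for a double mark with value $t\in(a,b]$;
\item $\xi=O(\delta)$ for a single mark with value in $(a,b]$;
\item $\xi=O(\delta b/\pi)$ for an empty mark, and $\xi=0$ in all other cases.
\end{itemize}
Under $f_b$ we have $\E\xi=0$. By \eqref{eq:fisher}, $b\leq\pi$ and $n\delta^2b=O(K/(nb))$,
\[
\pi n\,\E\xi^2=h_n^2+O(n\delta^2b)=h_n^2+o(1),\qquad \sup|\xi|\leq n\delta a/\kappa+O(\delta)\to0 .
\]
If $h_n\to0$, the chi-square divergence given the anchors is $(1+\E\xi^2)^{n_A}-1$, which tends to zero uniformly. This proves Theorem \ref{thm:lower}.

If $h_n\to h$, then $\sum\xi^2\overset{p}{\to}h^2$ and $\sum\xi\overset{d}{\to}N(0,h^2)$ under $f_b$, by Lindeberg's theorem given the anchors. A Taylor expansion shows that the log-likelihood ratio converges in law to $N(-h^2/2,h^2)$. The Neyman--Pearson lemma and Le Cam's third lemma give the bound $\Phi(h-z_\alpha)$.
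\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Take $l=\lceil\log^2n\rceil$, $r=\lceil\log^3n\rceil$ and $K^*=n^{2\rho/(\kappa+2\rho)}$. For $K=K^*$ and $b\asymp(K/n)^{1/\kappa}$, formula \eqref{eq:bound} gives $\delta_n^*\asymp\bar\delta_n$.

Suppose that $\delta/\bar\delta_n\to\infty$. If $K=o(K^*)$, every array drawn from the classes $\mathcal P(\delta')$ is regular, with $b\asymp(K/n)^{1/\kappa}$. Let $K/K^*\to0$ and $L\to\infty$ so slowly that Theorem \ref{thm:power}(i) applies to all $\delta'\geq\delta$. Together with Theorem \ref{thm:level}, this shows that the sum of the maximal errors tends to $\alpha$, which is arbitrary.

Suppose that $\delta/\bar\delta_n\to0$. Use the two arrays of the previous proof with $K=K^*$ and $b=(K/n)^{1/\kappa}$. Then $p_0(t)=t^\kappa$, and $t_*$ does not depend on $n$. Since $\delta=o(\sqrt K/(nb))=o(b^{\kappa+\rho-1})$, we have $\delta(t-b)_+\leq t^{\kappa+\rho}$ for large $n$. By Lemma \ref{lem:model}, the arrays lie in $\mathcal P(0)$ and $\mathcal P(\delta)$, respectively. Their sample laws merge.
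\end{proof}

\section{Lemmas and proofs of two propositions}\label{sec:lem}

\begin{lemma}\label{lem:rv}
Assume (B2) and fix $C>0$. For large $n$, the following hold uniformly in $t\leq Cb$ and $0<x\leq1$.
\begin{itemize}
\item[(i)] $\log\{p_0(xt)/p_0(t)\}=\kappa(t)\log x+o(K^{-1/2})(1+\log^2x)$.
\item[(ii)] $\frac12x^{\kappa_++1}\leq p_0(xt)/p_0(t)\leq2x^{(1+\kappa_-)/2}$ and $\frac12x^{\kappa_++1}\leq p(xt)/p(t)\leq2x$.
\item[(iii)] $p(t')/p(t)=1+O(|t'/t-1|)+o(K^{-1/2})$ if $1/2\leq t'/t\leq2$.
\item[(iv)] $\kappa(t)=\kappa+o(K^{-1/2})$ if $t\geq b/C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A$ be the supremum in \eqref{eq:so}, with $2C+1$ in place of $C$. Evaluate $p_0(t/4)/p_0(t/2)$ by applying \eqref{eq:so} at $t$, and again by applying it at $t/2$. This gives $|\kappa(t/2)-\kappa(t)|\leq3A/\log2$. Now pass from $t$ to $xt$ by $\lfloor\log_2(1/x)\rfloor$ halvings and one step of ratio in $(1/2,1]$, and apply \eqref{eq:so} to each step. Summing yields (i).

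The same sum shows that $\log\{p_0(xt)/p_0(t)\}$ is within $A(1+\log_2(1/x))$ of the interval $[\kappa_+\log x,\kappa_-\log x]$. As $A\to0$, this proves (ii) for $p_0$. Adding the linear term proves it for $p$. For (iii), apply \eqref{eq:so} at $\max(t,t')$ and add the linear term. For (iv), let $t'=\min(t,b)$ and evaluate $p_0(t'/2)/p_0(t')$ in two ways: by \eqref{eq:so} at $t'$, and by (i) at $\max(t,b)$.
\end{proof}

\begin{lemma}\label{lem:tau}
Assume (B1) and independent blocks. For $t\leq1/(2r)$ and $0<\eta\leq1/2$,
\[
\P(|\tau(t)/t-1|>\eta)\leq\frac{C\log K}{\eta^2nt}.
\]
\end{lemma}

\begin{proof}
If $\tau(t)>(1+\eta)t$, then $\sum_{j\in\mathrm I}V_j((1+\eta)t)\leq m_0rt$. If $\tau(t)<(1-\eta)t$, then $\sum_{j\in\mathrm I}V_j((1-\eta)t)\geq m_0rt$. In both cases a sum with variance $O(m_0rt)$ differs from its mean by at least $\eta m_0rt$. Apply Chebyshev's inequality.
\end{proof}

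We next construct stationary sequences with a prescribed gap probability. Put $s'=d+s$ and let $B_i$, $i\in\mathbb Z$, be i.i.d.\ Bernoulli variables with mean $1/s'$. Call $i$ an \emph{anchor} if $B_i=1$ and $B_{i+1}=\cdots=B_{i+s'-1}=0$. Anchors are at least $s'$ apart, and the probability $\pi$ that $i$ is an anchor lies in $[1/(3s'),1/s']$. Let $t_*\leq\pi/2$ and let $f:(0,t_*)\to[0,1/4]$ be measurable. Give each anchor $i$ an independent mark of one of three types.
\begin{itemize}
\item A \emph{double} mark with value $t\in(0,t_*)$ has sub-density $f(t)/\pi$. It sets $U_i=U_{i+d}=t$.
\item A \emph{single} mark with value $t\in(0,t_*)$ has sub-density $(1-2f(t))/\pi$. It sets $U_i=t$.
\item An \emph{empty} mark has the remaining probability, which is at least $1/2$. It sets nothing.
\end{itemize}
All the other $U_j$ are independent and uniform on $(t_*,1)$. Let $P_f$ be the law of $X_i=1-U_i$.

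\begin{lemma}\label{lem:model}
Under $P_f$ the following hold.
\begin{itemize}
\item[(i)] The sequence is stationary with uniform margins, $\beta(l)=0$ for $l\geq3s$, and $p(t)=\int_0^tf$ for $t\leq t_*$.
\item[(ii)] Let $r\geq s'$ and $t\leq1/r$. Then $\E V^2(t)\leq Crt$. If also $t\leq t_*$, then $\E Z^q(t)\leq Crp(t)$ and $\E[Z(t)(Z(t)-1)]\leq C(rp(t))^2$. Here $C$ depends only on $q$. For $r<s'$, the same holds with $C$ depending also on $s'$.
\item[(iii)] If $f(0+)$ exists, so do all stable tail dependence functions, and $D^{(d)}(u_n)$ holds if and only if $f(0+)=0$.
\item[(iv)] The total variation distance between the laws of $(X_1,\ldots,X_n)$ under $P_f$ and $P_{\tilde f}$ is at most $2(n+d)\int|f-\tilde f|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The density of $U_i$ on $(0,t_*)$ is $2f+(1-2f)=1$, and it is constant on $(t_*,1)$. The variable $U_i$ is a fixed function of i.i.d.\ variables indexed by $i-d,\ldots,i+s'-1$. This gives stationarity and the claim on $\beta$. Values set by different anchors are at least $s$ time points apart. Hence a gap at level $t\leq t_*$ starts at $i$ exactly when $i$ is an anchor with a double mark of value below $t$.

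(ii) Condition on the anchors. For $r\geq s'$, at most $9\pi r$ of them lie in $[1-d,r]$. So $Z(t)$ is binomial with mean at most $9rp(t)$. Likewise, $V(t)$ is at most twice a binomial variable with mean at most $9rt$, plus the number of unset values below $t$. The latter is dominated by a binomial variable with mean $rt$. The bounds follow from the moments of the binomial law. For $r<s'$ there are at most two anchors in the range, and the same argument applies.

(iii) Two given time points receive values below $t$ from different anchors with probability at most $(t/\pi)^2$. Thus the stable tail dependence function of $(X_1,\ldots,X_j)$ is $\sum_{i\leq j}x_i-f(0+)\sum_{i\leq j-d}\min(x_i,x_{i+d})$. Also, the probability in the $D^{(d)}(u_n)$ condition lies between $p(t)$ and $p(t)+r_n(t/\pi)^2$, where $t=1-u_n\asymp1/n$. Any $r_n\to\infty$ with $r_n=o(n)$ is allowed, by finite dependence.

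(iv) The laws of one mark are within total variation distance $2\pi^{-1}\int|f-\tilde f|$. Couple the marks at the anchors in $[1-d,n]$, whose expected number is $\pi(n+d)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:imp}]
We use a category argument, in the spirit of \cite{DP}. Take $s=d+1$ and $t_*=\pi/2$. Let $\mathcal F$ be the set of continuous $f:[0,t_*]\to[0,1/4]$ with $f(0)=0$. It is complete in the supremum norm. By Lemma \ref{lem:model}(iii) and (iv), the sets
\[
\mathcal F_j=\{f\in\mathcal F:\E_f\phi_n\leq\alpha+\eta\text{ for all }n\geq j\}
\]
are closed and cover $\mathcal F$. By Baire's theorem, some $\mathcal F_j$ contains a closed ball of $\mathcal F$, with centre $f$ and radius $x\in(0,1/4]$. The functions $t\mapsto\max\{f(t),\min(x,it)\}$, $i\geq1$, lie in this ball and converge in $L^1$ to $\tilde f=\max(f,x)$. By Lemma \ref{lem:model}(iv), $\E_{\tilde f}\phi_n\leq\alpha+\eta$ for all $n\geq j$. Since $\tilde f(0)>0$, the sequence $P_{\tilde f}$ violates $D^{(d)}(u_n)$.
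\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
All the models are geometrically absolutely regular. For the Gaussian AR and ARCH models, see \cite{Mok} and \cite{CC}. Two max-AR sequences with independent stationary starting values and common innovations coincide from time $j$ on, except with probability $O(z^j)$. The other models are finitely dependent. The moment bound in (B1) follows once
\begin{equation}\label{eq:pair}
\P(U_1<t,U_{1+j}<t)\leq Ct^2+\chi_jt,\qquad\sum_j\chi_j\leq C .
\end{equation}
As $Z\leq r$, both (B3) and (B4) follow once
\begin{equation}\label{eq:two}
\P(Z(t)\geq2)\leq n^{-c}p(t)\quad\text{for }t\leq Cb\text{ and large }n .
\end{equation}
Write $u$ for the threshold with tail probability $t$.

(a) These models are max-stable, so $\P(\mU_{1,j}\geq t)=(1-t)^{\ell_j}$. By \eqref{eq:p},
\begin{equation}\label{eq:ms}
p(t)=(1-t)^{\ell_{d-1}}-(1-t)^{\ell_d}-(1-t)^{\ell_{s-1}}+(1-t)^{\ell_s}.
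\end{equation}
Here $\ell_j-\ell_{j-1}=\theta$ for $j\geq d$. Hence, as $st\to0$,
\[
p(t)=(1-t)^{\ell_{d-1}}\{1-(1-t)^\theta\}\{1-(1-t)^{(s-d)\theta}\}=(s-d)\theta^2t^2(1+O(st)).
\]
Thus $b\asymp\sqrt{K/(ns)}=O(n^{-1/4})$, $\sqrt K\,sb\to0$ and $nb\geq cK^{3/2}$. This gives (B2) and the formula for $\delta_n^*$.

The left side of \eqref{eq:pair} equals $2t-1+(1-t)^{2-\chi_j}\leq t^2+\chi_jt$, where $\chi_j$ is $0$, $(1-j/w)_+$ and $z^j$ in the three models. An exceedance that closes a gap requires its own innovation to exceed $u$. This has probability at most $t$, independently of the past. Two gaps need an initial exceedance and two such later innovations. So $\P(Z(t)\geq2)\leq(r+s)^3t^3$, which gives \eqref{eq:two}.

(b) For $\delta\leq1/2$, formula \eqref{eq:ms} holds with $\ell_j=j-(j-d)_+\delta$. So $p(t)=\delta t+c_\delta t^2+O(t^3)$ uniformly, where $c_\delta\to s-d$. This gives (B2). Relation \eqref{eq:pair} follows from $d$-dependence. Two gaps involve three exceedances. Either these come from three innovations, or they come from two, one of which exceeds $u/\delta$. Hence $\P(Z(t)\geq2)\leq Cr^3(t^3+\delta t^2)$, which gives \eqref{eq:two}.

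(c) Scale $X_i$ to have unit variance. The maximal correlation of a Gaussian pair is its absolute correlation, so \eqref{eq:pair} holds with $\chi_j=z^j$. Put $\varphi(j)=(1-z^j)/(1+z^j)$, so that $\kappa=1+\varphi(d)$.

Let $\Sigma$ be the covariance matrix of three observations with successive lags $i,j\geq1$. The row sums of $\Sigma^{-1}$ are
\[
\frac1{1+z^i},\qquad\frac1{1+z^i}+\frac1{1+z^j}-1,\qquad\frac1{1+z^j}.
\]
They are positive and add up to $1+\varphi(i)+\varphi(j)$. Apply the Gaussian tail bound to the linear combination with these weights. It shows that all three observations exceed $u$ with probability at most $\exp\{-\frac12u^2(1+\varphi(i)+\varphi(j))\}$. For two observations at lag $j$, the bound is $\exp\{-\frac12u^2(1+\varphi(j))\}$. The function $\varphi$ is increasing and strictly concave, with $\varphi(0)=0$. So there is $c>0$ such that both bounds are $O(t^{\kappa+c})$, uniformly over triples with $i+j\geq d$ and pairs with $j>d$. Therefore
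\[
p(t)=\P(X_1>u,X_{1+d}>u)+O(st^{\kappa+c}),\qquad \P(Z(t)\geq2)=O(r^3t^{\kappa+c}).
\]
The univariate and bivariate Mills ratios \cite{Sav} give
\[
t=c_1u^{-1}e^{-u^2/2}(1+O(u^{-2})),\qquad
\P(X_1>u,X_{1+d}>u)=c_2u^{-2}e^{-\kappa u^2/2}(1+O(u^{-2}))
\]
with positive constants $c_1,c_2$. Thus $p(t)=c_2c_1^{-\kappa}t^\kappa u^{\kappa-2}(1+O(1/\log n))$ uniformly in $t\leq n^{-1/3}$, and $b=n^{-1/\kappa+o(1)}$. Replacing $t$ by $xt$, with $1/4\leq x\leq1$, changes $u$ by a factor $1+O(1/\log n)$. So the supremum in \eqref{eq:so} is $O(1/\log n)=o(K^{-1/2})$. This proves (B2), \eqref{eq:two} and the formula for $\delta_n^*$.

(d) Let $u>0$. If $X_1>u$, $\epsilon_2,\ldots,\epsilon_d<-2$ and $\epsilon_{d+1}>2$, then a gap starts at time one, because $2\sqrt{0.7}>1$. Hence $p(t)\geq\Phi(-2)^d\,t$ for $t<1/2$.

Iterating the recursion gives $X_{1+j}^2=\Pi_jX_1^2+Q_j$, where $(\Pi_j,Q_j)$ is non-negative and independent of $X_1$, and $\E\Pi_j=0.7^j$. Since $Q_j\leq X_{1+j}^2$, Markov's inequality gives
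\[
\P(X_1>u,X_{1+j}>u)\leq t\,\P(X_1^2>u^2/2)+2\cdot0.7^ju^{-2}\,\E[X_1^2\ind\{X_1>u\}].
\]
The law of $X_1$ is symmetric, with a regularly varying tail of index greater than two \cite{HRRV}. By Karamata's theorem, the right side is $O(t^2+0.7^jt)$. This is \eqref{eq:pair}.
\end{proof}

\end{document}
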